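# One Treatment Regime for Every Pessimism Level: A Stop-Loss Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ambiguous Dynamic Treatment Regimes (ADTRs) rank treatment plans by a weighted average of their worst and best expected gain over a cloud of causal models. The weight $\alpha$ is the physician's pessimism level, so a regime can be tailored to the physician as well as to the patient. We ask what this second tailoring is worth. Our cloud contains every model that reproduces a Markov law for the observed data and satisfies Bounded Unobservable Confounding with odds-ratio bound $\eta$. The confounder may have any finite number of states and arbitrary memory. We show that over $T$ periods a single regime is optimal for all $\alpha\in[0,1]$ up to $O(\log T)$, unless $\eta$ is so large that the best-case bound is vacuous. This happens although the ambiguity never resolves: the optimal worst and best cases stay order $T$ apart. The exception is real and has a sharp onset. In a family of examples with coin-flip outcomes, tailoring to the physician is worth $O(\log T)$ whenever $\eta\le2$, and can be worth order $T$ for every $\eta>2$.

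## 1. Introduction

Observational data rarely determine the effect of a sequence of treatments, because the physicians who generated the data acted on information that was not recorded. Saghafian (2024) responds by evaluating a regime across a cloud of causal models, using $\alpha$-maximin expected utility, or $\alpha$-MEU (Ghirardato et al. 2004). This criterion puts weight $\alpha$ on the worst case and $1-\alpha$ on the best. He emphasizes the resulting *two-way personalization*, and suggests eliciting each physician's $\alpha$ or offering a menu of regimes indexed by it.

We ask how much is lost if the menu has one item. The question is most meaningful for the largest cloud his assumptions suggest: all models that agree with the data and satisfy his Bounded Unobservable Confounding (BUC) condition. One would expect a loss proportional to the horizon, since an optimist and a pessimist can disagree about every treatment decision.

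For Markov data, we find instead that the loss is $O(\log T)$ whenever the best-case bound improves on the bound available without any data (Theorem 1). The common regime follows the optimist's plan while outcomes keep pace with the optimist's forecast. Otherwise it switches permanently to a maximin regime. Its memory is essential: rules that use only the period and the current observation can lose order $T$ (Proposition 3).

The difficulty is that the pessimist does not face a fresh problem after the switch. Each intervention can move the law of the confounder further from its law in the data, and this discrepancy can be stored and used much later. We show that the optimist's plan can be chosen so that keeping pace with it uses up almost all of the discrepancy. We also show that no regime, even a randomized one, can prevent discrepancy from accumulating at some exponential rate. The small remainder is therefore already paid for in the maximin value, which we never need to compute.

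When the best-case bound is vacuous, the optimist's plan may leave much of the discrepancy unused. We prove that the loss can then be linear in $T$, and locate the exact threshold in a simple family (Theorem 2).

Sequential odds-ratio bounds of the BUC type extend Rosenbaum (2002) and were studied by Namkoong et al. (2020). Tan (2025) gives sharp finite-horizon bounds for a fixed strategy in a related model. Most other work on worst-case evaluation and planning restricts the confounder's memory (Kallus and Zhou 2020, Bruns-Smith and Zhou 2023, Alvarez and Ferrando 2026), and Bruns-Smith (2021) and Kausik et al. (2024) show how much harder persistence makes the problem. For robust Markov decision processes, Abate et al. (2025) use favorable models to break ties among maximin policies. Benyamine et al. (2026) show that, within a broad class of criteria for a fixed unknown kernel, only pure optimism and pure pessimism always admit uniformly optimal stationary policies. Anunrojwong et al. (2024) seek one decision that serves several robustness criteria in pricing. To our knowledge, none of this literature bounds the value of knowing $\alpha$. Ambiguity attitudes can become irrelevant when learning removes the ambiguity (Marinacci and Massari 2019), but that does not occur here.

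The idea of testing a favorable hypothesis and then switching to a safe strategy comes from online learning (Bubeck and Slivkins 2012; see also Even-Dar et al. 2008, Ganzfried and Sandholm 2015). Müller et al. (2025) combine $O(1)$ loss against a fully mixed minimax strategy with $\tilde O(\sqrt T)$ regret. Those results concern games that restart in every round, so past play does not enlarge the opponent's options. Theorem 2 shows that their conclusion can fail under persistent confounding.

## 2. The Framework

We write $\triangleq$ for definitions. Observations and actions lie in finite sets $\mathscr O$ and $\mathscr A$, with $|\mathscr A|\ge2$. The first observation $O_1=x_1$ is fixed. For a known function $g$ with values in $[0,1]$, the overall gain is
$$\Gamma_T\triangleq\sum_{t=1}^T g(O_t,A_t,O_{t+1}).$$

The law of the observed data is known and Markov. Given any observed history ending in $x$, action $a$ has probability $e(a|x)>0$, and the next observation is then $y$ with probability $p(y|x,a)>0$. Thus, compared with Saghafian (2024), we work at the population level with observed, undiscounted gains.

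A history of length $t$ is $h=(x_1,a_1,\dots,a_t,x_{t+1})$. A *regime* $\lambda$ maps histories to distributions on $\mathscr A$. A *model* $m$ has finite-valued latent states $S_t$ and consists of:

- an initial law for $S_1$;
- a law for $(S_{t+1},O_{t+1})$ given $A_t$ and the entire observed and latent past;
- a behavior policy $b(a|h,s)$, where $s$ is the latent history.

The data law $\Pr^m$ uses $b$, and the interventional law $\Pr^{m,\lambda}$ uses $\lambda$ in its place. We denote by $\mu_h$ the law of $s$ given $h$ under $\Pr^m$.

**Definition 1 (BUC Cloud).** Fix $\eta>1$. The cloud $\mathscr M_T(x)$ consists of all $T$-period models started at $x$ that reproduce $(e,p)$ and satisfy
$$b(a|h,s)\,b(a'|h,s')\le\eta\, b(a'|h,s)\,b(a|h,s')\tag{1}$$
for all $h,a,a'$ and all $s,s'$ in the support of $\mu_h$.

Condition (1) is Saghafian's BUC condition with a common bound $\eta$. Only the observed data are assumed Markov. Under a regime, the observations need not be.

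Let $\underline W(\lambda)$ and $\overline W(\lambda)$ be the infimum and supremum of $\mathbb E^{m,\lambda}[\Gamma_T]$ over $m\in\mathscr M_T(x_1)$. Define
$$MEU_\alpha(\lambda)\triangleq\alpha\underline W(\lambda)+(1-\alpha)\overline W(\lambda),\qquad \underline V_T\triangleq\sup_\lambda\underline W(\lambda),\qquad\overline V_T\triangleq\sup_\lambda\overline W(\lambda).$$

**Definition 2 (Value of Personalizing to the Physician).**
$$R_T\triangleq\inf_\lambda\max_{\alpha\in[0,1]}\Big\{\sup_{\lambda'}MEU_\alpha(\lambda')-MEU_\alpha(\lambda)\Big\}.$$

The inner supremum is at most $\alpha\underline V_T+(1-\alpha)\overline V_T$, with equality at $\alpha=0$ and $\alpha=1$. Hence
$$R_T=\inf_\lambda\max\big\{\underline V_T-\underline W(\lambda),\ \overline V_T-\overline W(\lambda)\big\}.\tag{2}$$
We call the two terms in (2) the *shortfalls* of $\lambda$. Constants in $O(\cdot)$ depend only on $(e,p,g,\eta)$. Proofs are in the appendices.

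## 3. Analyzing the Cloud via Stored Confounding

Define
$$u(x,a)\triangleq e(a|x)+\eta\,(1-e(a|x))\in(1,\eta).$$
Let $U(h)$, $P(h)$ and $\lambda(h)$ be the products along $h$ of $u$, of $p$, and of the regime's action probabilities. A subscript "min" denotes a function's smallest value. We begin with the usual importance sampling bound, keeping track of the latent history.

**Lemma 1 (Accumulated Discrepancy).** For every model in the cloud and every regime,
$${\Pr}^{m,\lambda}(h,s)\le U(h)\,P(h)\,\lambda(h)\,\mu_h(s).$$

To build models, we prescribe the posterior probability of a latent bit. This is the splitting idea of Aumann and Maschler (1995). We write $hay$ for $h$ extended by $(a,y)$.

**Lemma 2 (Posteriors as Models).** Suppose numbers $w(h),w(h,a)\in[0,1)$ satisfy, for every nonterminal $h$ ending in $x$ and all $a,a'$,
$$w(h)=\sum_a e(a|x)\,w(h,a),\qquad w(h,a)=\sum_y p(y|x,a)\,w(hay),$$
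$$w(h,a)\,(1-w(h,a'))\le\eta\, w(h,a')\,(1-w(h,a)).$$
Then the cloud contains a model whose latent state is a constant bit $Z$, with $\Pr^m(Z=1|h)=w(h)$. Its transition probabilities given $Z=1$ and $Z=0$ are, respectively,
$$p(y|x,a)\frac{w(hay)}{w(h,a)}\qquad\text{and}\qquad p(y|x,a)\frac{1-w(hay)}{1-w(h,a)}.$$

The next definition describes a pessimist who takes over a patient after earlier interventions.

**Definition 3 (Tilted Maximin Value).** An *$N$-tilt* of a model with initial latent law $\mu$ is a probability law $\mu'\le N\mu$. Let $\underline V_n(x;N)$ be the supremum over regimes of the infimum of the expected $n$-period gain, where the infimum ranges over models in $\mathscr M_n(x)$ started from any of their $N$-tilts. Set $\underline V_0(x;N)\triangleq0$.

Since gains are nonnegative, $\underline V_n(x;N)$ is nondecreasing in $n$. Our main tool says that any tilt can be produced in logarithmically many periods, against all regimes at once.

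**Proposition 1 (Storage).** There is $c>0$ with the following property. Let $1\le t<T$, $x\in\mathscr O$ and $1\le N\le p_{\min}\exp(ct)$. For each history $h$ of length $t$ ending in $x$, choose $m_h\in\mathscr M_{T-t}(x)$ and an $N$-tilt $\mu'_h$ of it. Then there are a model in $\mathscr M_T(x_1)$ and an event $D$ such that, under every regime:

(i) the first $t-1$ transitions have law $p$ given the observed past;

(ii) $D$ has probability at least $1-\exp(-ct)$;

(iii) on $D$ we have $O_{t+1}=x$, and given $D$ and $h$ the remaining periods are generated by $m_h$ started from $\mu'_h$.

In this model the confounder gives the physician weak random hints and counts how often they are followed. A regime cannot see the hints, so the count reveals that an intervention is taking place.

## 4. A Stop-Loss Regime for All Pessimism Levels

### 4.1. The Optimist's Plan

Call a distribution $\nu$ on $\mathscr E\triangleq\mathscr O\times\mathscr A\times\mathscr O$ *stationary* if its first and third marginals agree. For any distribution $\nu$ on $\mathscr E$, put
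$$r(\nu)\triangleq\sum\nu(x,a,y)\,g(x,a,y),\qquad I(\nu)\triangleq\sum\nu(x,a,y)\log\frac{\nu(y|x,a)}{p(y|x,a)\,u(x,a)}.$$
The function $I$ is convex and continuous. Define
$$\gamma\triangleq\max\{r(\nu):\nu\text{ stationary},\ I(\nu)\le0\},\qquad r^*\triangleq\max\{r(\nu):\nu\text{ stationary}\}.\tag{3}$$

The number $r^*$ is the largest mean gain of a cycle of transitions. It is the long-run upper bound available without any data. The program for $\gamma$ is a controlled analogue of the speed formula for a branching random walk (Biggins 1976), and we use it only as a tool.

Our main result needs either one of the following conditions.

**(C1)** The best-case bound is not vacuous: $\gamma<r^*$.

**(C2)** $p(y|x,a)\,u(x,a)\le1$ for all $(x,a,y)$. In particular, it suffices that $\eta\max p\le1$.

**Lemma 3 (Duality).** There are $\kappa\ge0$, $f:\mathscr O\to\mathbb R$, and a maximizer $\nu$ of the program for $\gamma$ whose support is a strongly connected graph, such that:

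(i) for every distribution $\nu'$ on $\mathscr E$,
$$r(\nu')+\sum\nu'(x,a,y)\,(f(y)-f(x))\le\gamma+\kappa I(\nu');$$

(ii) on the support of $\nu$,
$$g(x,a,y)+f(y)-f(x)=\gamma+\kappa\,\ell(x,a,y),\qquad \ell(x,a,y)\triangleq\log\frac{\nu(y|x,a)}{p(y|x,a)\,u(x,a)};$$

(iii) $\kappa I(\nu)=0$. Moreover, (C1) implies $\kappa>0$, and each of (C1) and (C2) implies $I(\nu)=0$.

Fix these objects and an observation $x_0$ in the support of $\nu$. Set $\ell\triangleq-\infty$ off the support, and define
$$\gamma_0\triangleq\gamma-\kappa\log u_{\min},\qquad\varepsilon\triangleq\min\{c,\log u_{\min}\}.$$
A *plan* is a sequence of maps $d_j:\mathscr O\to\mathscr A$. Along a path that follows a plan from $x_0$, let $L_j$ be the sum of $\ell$ over the first $j$ steps. Given a constant $K$, the path is *on track* through step $j$ if
$$L_i\ge-\varepsilon i-K\log T\qquad\text{for all }i\le j.\tag{4}$$

**Proposition 2 (Best Case).**

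(i) $\overline V_T=\gamma T+O(\log T)$ and $\underline V_T\le\gamma_0T+O(1)$.

(ii) Suppose $I(\nu)=0$. There is a constant $K$ such that, for all large $T$, there are $k=O(\log T)$ and a plan $d$ with the following property. Consider any regime that, if $O_{k+1}=x_0$, follows $d$ from period $k+1$ for as long as the path is on track. Then $\overline W(\lambda)\ge\gamma T-O(\log T)$.

Part (i) shows that (C1) is equivalent to $\lim\overline V_T/T<r^*$. It also shows that $\overline V_T-\underline V_T$ grows linearly under (C1), because then $\gamma_0<\gamma$.

### 4.2. The Regime

With $K$, $k$ and $d$ from Proposition 2, let
$$N_t\triangleq\eta^{k+1}\,T^{K+2}\exp(\varepsilon t).$$

> **Algorithm 1 (Stop-Loss Regime $\lambda^\circ$).**
>
> 1. Use a fixed action in periods $1,\dots,k$. If $O_{k+1}\ne x_0$, go to step 3.
> 2. Follow $d$ until the path is no longer on track or the horizon ends.
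> 3. If $t$ periods have elapsed and the current observation is $x$, follow a regime that attains $\underline V_{T-t}(x;N_t)$ to within $1$.

The algorithm does not involve $\alpha$. Under (C1), Lemma 3(ii) shows that $\kappa L_j$ equals the gain of the $j$ steps minus $\gamma j$, up to a bounded term. So (4) is essentially a stop-loss rule on cumulative gain.

## 5. Performance Analyses: Theoretical Results

**Theorem 1 (One Regime for Every Pessimism Level).** Suppose (C1) or (C2) holds. Then $R_T=O(\log T)$. More precisely, there is $C$ such that, for all large $T$ and all $\alpha\in[0,1]$,
$$MEU_\alpha(\lambda^\circ)\ \ge\ \alpha\underline V_T+(1-\alpha)\overline V_T-C\log T\ \ge\ \sup_\lambda MEU_\alpha(\lambda)-C\log T.$$

The supremum ranges over all randomized, history-dependent regimes. It also follows that solving the problem for the wrong physician does little harm.

**Corollary 1 (Misspecified Pessimism).** In the setting of Theorem 1, a regime that is within $1$ of optimal for some $\alpha\in(0,1)$ is within $(1+C\log T)/\min\{\alpha,1-\alpha\}$ of optimal for every $\alpha'\in[0,1]$.

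Indeed, its two nonnegative shortfalls have $\alpha$-weighted average at most $1+C\log T$.

A strong dependence on $\alpha$ can reappear if the class of regimes is restricted. To see this, consider the *coin-flip data law*: $\mathscr O=\{0,1\}$, $p\equiv\frac12$, $\mathscr A=\{\mathsf R,\mathsf C\}$ (a risky and a conventional treatment), and $e(\mathsf R|x)=\rho\in(0,1)$.

**Proposition 3 (Memory Is Needed).** Take the coin-flip data law with $\rho=\frac12$, $\eta=2$, $g(x,\mathsf R,y)=y$ and $g(x,\mathsf C,y)=\frac12$. Then (C2) holds. Yet for $T\ge13$, every regime that depends only on the period and the current observation has a shortfall of at least $T/400$.

By Theorem 1, such regimes are suboptimal by order $T$ in this example for every $\alpha\in(0,1)$.

## 6. Extension: Personalization When the Best-Case Bound Is Vacuous

We now show that Theorem 1 needs its hypothesis, and that the constant $1$ in (C2) cannot be increased.

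**Theorem 2 (A Sharp Threshold).** Take the coin-flip data law with
$$g(x,\mathsf R,y)=y,\qquad g(x,\mathsf C,y)=\tfrac14+\tfrac y2.$$

(i) If $\eta\le2$, then $R_T=O(\log T)$ for every $\rho$.

(ii) If $\eta>2$, there are $\rho_1,c_1>0$, depending only on $\eta$, such that $\liminf_T R_T/T\ge c_1$ for every $\rho\le\rho_1$.

The two treatments have the same mean gain in the data. When $\mathsf R$ is rare, the pessimist prefers $\mathsf C$, whose effect is nearly identified. When also $\eta>2$, the optimist can believe that $\mathsf R$ always succeeds, with confounding to spare. An adverse model can imitate this success for a short time while storing the surplus. It then uses the surplus to depress the outcomes of both treatments for the rest of the horizon.

**Remark 1 (An Irrelevant Covariate Can Be Valuable).** In the setting of Theorem 2(ii), record an extra covariate that does not enter the gain. Let it be independent of everything else in the data and uniform on at least $\eta/2$ values. Then (C2) holds. The bounds (8) in Appendix A still hold, with the same proof, so Theorem 1 gives an optimal $\alpha$-MEU of at least
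$$\alpha\big(\tfrac12-\sqrt{\rho\eta}\big)T+(1-\alpha)T-O(\log T).$$
Without the covariate, $\underline V_T\le T/2$ and $\overline V_T\le T$. By Theorem 2(ii), the optimum is then at most
$$\tfrac\alpha2T+(1-\alpha)T-\min\{\alpha,1-\alpha\}\,c_1T+o(T).$$
For fixed $\alpha\in(0,1)$ and small $\rho$, the covariate is therefore worth order $T$. A private coin cannot replace it, since regimes may already randomize.

## 7. Conclusion

Over the full BUC cloud, an informative best-case bound means that optimists and pessimists can share a regime, even though they disagree substantially about its outcome. Tailoring to $\alpha$ can have first-order value only if the best-case bound is vacuous or the class of regimes is restricted.

These are long-horizon, population-level results, and the constants may be large. They do not cover discounted gains, non-Markov data laws, or a small hand-picked cloud. Step 3 of Algorithm 1 requires solving a maximin problem, for which we give no efficient method. We also do not know whether the order $\log T$ in Theorem 1 can be reduced.

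## Appendix A: Proofs

We use two closure properties. Both follow from the data law being Markov and from (1) being imposed separately at each observed history.

*Continuation.* Let $h$ have length $t$ and end in $x$. The remainder of a model after $h$, with the latent history as initial state and $\mu_h$ as initial law, belongs to $\mathscr M_{T-t}(x)$.

*Concatenation.* After $h$, one may hand control to any $m_h\in\mathscr M_{T-t}(x)$. The initial state of $m_h$ may depend on earlier latent states, provided its data law given $h$ is the initial law of $m_h$. The resulting model is in the cloud.

We write $\|f\|\triangleq\max|f|$.

### Proof of Lemma 1

Fix $h$ and $a$, and abbreviate $b(s)=b(a|h,s)$, $e=e(a|x)$ and $u=u(x,a)$. Exchange $s$ and $s'$ in (1) and sum over $a'\ne a$ to get
$$b(s')(1-b(s))\le\eta\,(1-b(s'))\,b(s).$$
Averaging over $s'\sim\mu_h$ gives $e(1-b(s))\le\eta(1-e)b(s)$, that is, $b(s)\ge e/u>0$. Hence
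$${\Pr}^{m,\lambda}(h,s)={\Pr}^m(h,s)\,\frac{\lambda(h)}{\prod b}\le{\Pr}^m(h,s)\,\frac{\lambda(h)U(h)}{\prod e},$$
with products taken along the history. Finally, $\Pr^m(h,s)=\mu_h(s)P(h)\prod e$. ∎

### Proof of Lemma 2

Generate the observed trajectory from $(e,p)$. At its end, draw $Z$ with success probability equal to the terminal value of $w$. The two averaging identities give $\Pr(Z=1|h)=w(h)$ and $\Pr(Z=1|h,a)=w(h,a)$.

Now factor this joint law with $Z$ drawn first. Bayes' rule gives the stated transitions, together with
$$b(a|h,1)=e(a|x)\frac{w(h,a)}{w(h)},\qquad b(a|h,0)=e(a|x)\frac{1-w(h,a)}{1-w(h)}.$$
The assumed inequality is then (1). If $w(h)=0$, only $Z=0$ is possible and (1) is trivial. ∎

### Proof of Proposition 1

Fix an action $a^*$ and let $\chi(x,a)\triangleq\mathbf 1\{a=a^*\}-e(a^*|x)$. Then $\sum_ae(a|x)\chi(x,a)=0$ and $e_{\min}\le|\chi|\le1$. Choose $\delta_0\in(0,1)$ with $\big(\frac{1+\delta_0}{1-\delta_0}\big)^2\le\eta$. Put $\omega\triangleq\delta_0e_{\min}/2$ and $c\triangleq\omega^2/2$.

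In each period $i\le t$, draw a fresh uniform latent sign $\sigma_i$, and use the behavior policy
$$e(a|x)\,\big(1+\delta_0\sigma_i\chi(x,a)\big).$$
It averages to $e$ and satisfies (1). Let the first $t-1$ transitions have law $p$ regardless of the signs, which gives (i). Define
$$D\triangleq\Big\{\sum_{i\le t}\sigma_i\operatorname{sign}\chi(O_i,A_i)\le\omega t\Big\}.$$

Condition on the observed history through $A_t$. Under any regime the summands are independent uniform signs, so Hoeffding's inequality gives (ii). In the data they are independent signs with means $\delta_0|\chi|\ge2\omega$. So the conditional data probability $\pi$ of $D$ satisfies
$$\pi\le\exp(-ct)\le p_{\min}/N.$$

On $D$, set $O_{t+1}=x$. Off $D$, draw $O_{t+1}$ from $(p(\cdot|O_t,A_t)-\pi\mathbf 1_x)/(1-\pi)$. This is a probability law, and the mixture reproduces $p$. For $h$ ending in $x$, the data probability of $D$ given $h$ is
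$$\pi_h=\pi/p(x|x_t,a_t)\le1/N.$$

After such an $h$, hand control to $m_h$, whose initial law we call $\mu$. Draw its initial state from $\mu_h'$ on $D$, and from $(\mu-\pi_h\mu'_h)/(1-\pi_h)$ off $D$. The second law is needed only if $\pi_h<1$, and it is nonnegative because $\mu_h'\le N\mu$. The mixture is $\mu$. After all other histories, use the unconfounded model. Concatenation shows that the result lies in the cloud, and (iii) holds by construction. ∎

### Proof of Lemma 3

The stationary transition law of the data is strictly positive and has $I<0$, because $u>1$. Thus Slater's condition holds at a relative interior point of the simplex, and Lagrange multipliers exist (Rockafellar 1970, Theorem 28.2). Let $\kappa$ be the multiplier for $I\le0$, and $f$ the multiplier for stationarity. This gives (i). Any maximizer $\nu$ satisfies $\kappa I(\nu)=0$ and attains equality in (i).

*Case $\kappa>0$.* Take $(x,a)$ with $\nu(x,a)>0$ and vary only $\nu(\cdot|x,a)$ in (i). Optimality forces
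$$\nu(y|x,a)\propto p(y|x,a)\exp\big((g(x,a,y)+f(y))/\kappa\big),$$
which is positive for every $y$. By stationarity every observation has positive mass, so the support is strongly connected.

In the coordinates of the support, the partial derivatives of the Lagrangian are $g+f(y)-f(x)-\kappa\ell$. They must all be equal, and their $\nu$-average is $\gamma$. This proves (ii). Also, $I(\nu)=0$.

*Case $\kappa=0$.* Applying (i) to stationary laws gives $\gamma=r^*$, so (C1) fails. Applying it to point masses gives $g+f(y)-f(x)\le\gamma$ everywhere, with equality on the support of $\nu$. Hence every stationary law supported inside that support has $r=\gamma$ and satisfies (ii).

The support of a stationary law is a union of vertex-disjoint strongly connected components, and $I(\nu)$ is the weighted average of $I$ over the normalized components. Replace $\nu$ by a component with $I\le0$.

If (C2) holds, let $\nu''$ be the uniform law on a simple cycle in this component. Then $I(\nu'')$ is the average of $-\log(pu)$ over the cycle, so it is nonnegative. Some point on the segment from $\nu$ to $\nu''$ therefore has $I=0$. Its support is the component or the cycle, and we take it as $\nu$. ∎

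### Proof of Proposition 2

*Step 1: Upper bounds.* Apply Lemma 3(i) to the law that fixes $(x,a)$ and draws $y$ from $p$. This gives
$$\sum_yp(y|x,a)\big(g(x,a,y)+f(y)\big)-f(x)\le\gamma_0.$$
Therefore, under any regime,
$$t\text{ transitions with law }p\text{ have expected total gain at most }\gamma_0t+2\|f\|.\tag{5}$$
The unconfounded model is in the cloud, so $\underline V_T\le\gamma_0T+O(1)$.

Next, let $\nu_h$ be the empirical distribution of the transitions in a path $h$ of length $T$. By Lemma 3(i),
$$\Gamma_T\le\gamma T+\kappa TI(\nu_h)+2\|f\|.$$
If $\nu_h=\nu'$, then $U(h)P(h)\lambda(h)$ equals $\exp(-TI(\nu'))$ times the probability of $h$ under $\lambda$ and the kernel $\nu'(y|x,a)$, extended arbitrarily to unvisited pairs. Lemma 1 therefore gives
$${\Pr}^{m,\lambda}(\nu_h=\nu')\le\exp(-TI(\nu')).$$
There are at most $(T+1)^{|\mathscr E|}$ possible values of $\nu_h$. So $TI(\nu_h)\le(|\mathscr E|+1)\log(T+1)$ except with probability at most $1/T$. Thus $\overline V_T\le\gamma T+O(\log T)$.

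*Step 2: A plan and a set of good paths.* Let $1\le n\le T$. Starting from $x_0$, draw actions from $\nu(a|x)$ and observations from $\nu(y|x,a)$. The successive transitions form an irreducible chain with stationary law $\nu$.

Apply Lemma 4 (Appendix B) to $M_j=L_j-jI(\nu)$. It provides constants $B,C_0,K$ and a set $E$ of $n$-step paths of probability at least $T^{-C_0}$. On $E$:

- $L_j\le B$ for all $j$, because $I(\nu)\le0$;
- the gain is at least $\gamma n-\kappa B-2\|f\|$, by Lemma 3(ii) and $\kappa I(\nu)=0$;
- if $I(\nu)=0$, the path stays on track.

The actions can be drawn in advance, independently for each step and observation. So some deterministic plan $d$ satisfies $Q(E)\ge T^{-C_0}$, where $Q$ is the path law under $d$ and $\nu(y|x,a)$. For a prefix $h$ of length $j$ that follows $d$,
$$Q(h)=\exp(L_j)\,P(h)\,U(h).\tag{6}$$

*Step 3: A model that produces these paths.* Let $T\ge2$ be large enough that $\tilde\eta\triangleq\eta(1-1/T)\ge1$. Define $\tilde u$ and $\tilde U$ with $\tilde\eta$ in place of $\eta$. Then $U/\tilde U\le(1-1/T)^{-T}\le4$.

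Let $w_1\triangleq\exp(-B)/(4\eta T)$. For prefixes $h$ that follow $d$, set
$$w(h)\triangleq\frac{w_1\,Q(E\text{ occurs and the path begins with }h)}{P(h)\,\tilde U(h)}.$$
For the planned action $a$ and every other action $a'$, set
$$w(h,a)\triangleq w(h)/\tilde u(x,a),\qquad w(h,a')\triangleq\tilde\eta\,w(h,a).$$
Keep $w$ constant after an unplanned action.

Both averaging identities of Lemma 2 hold by construction. If $w(h)>0$, then $L_j\le B$, so (6) gives $w(h)\le1/(\eta T)$ and $w(h,a')\le1/T$. The odds ratio between $w(h,a')$ and $w(h,a)$ therefore lies between $1$ and $\tilde\eta/(1-1/T)=\eta$.

Lemma 2 now yields a model in $\mathscr M_n(x_0)$. Given $Z=1$, following $d$ produces the path law $Q(\cdot|E)$. Moreover, $\Pr(Z=1)\ge1/N$, where $N\triangleq T^{C_0}/w_1\ge T$.

*Step 4: The warm-up.* The number $N$ does not depend on $n$. Let $k\triangleq\lceil c^{-1}\log(N/p_{\min})\rceil$ and take $n=T-k$. The point mass on $Z=1$ is an $N$-tilt, so Proposition 1 applies with $t=k$ and $x=x_0$.

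In the resulting model, with probability at least $1-1/T$, we have $O_{k+1}=x_0$ and following $d$ produces a path in $E$. The expected gain is thus at least $\gamma T-O(\log T)$, which completes (i). If $I(\nu)=0$, paths in $E$ stay on track, which proves (ii). ∎

### Proof of Theorem 1

By Lemma 3, $I(\nu)=0$. Proposition 2 then gives $\overline W(\lambda^\circ)\ge\overline V_T-O(\log T)$. It remains to bound the worst-case shortfall.

*Step 1: The maximin value already accounts for the tilt.* We claim that, uniformly in $0\le t\le T$ and $x$,
$$\underline V_{T-t}(x;N_t)\ \ge\ \underline V_T-\gamma_0t-O(\log T).\tag{7}$$
Let
$$t'\triangleq t+\big\lceil c^{-1}\log(\eta^{k+1}T^{K+2}/p_{\min})\big\rceil=t+O(\log T).$$
Since $\varepsilon\le c$, we have $N_t\le p_{\min}\exp(ct')$. Also, $T\exp(-ct')\le1$.

If $t'\ge T$, then $\underline V_T\le\gamma_0T+O(1)\le\gamma_0t+O(\log T)$. So (7) holds because its left side is nonnegative.

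Otherwise, fix any regime $\lambda$. For each $h$ of length $t'$ ending in $x$, choose a model and an $N_t$-tilt that hold the continuation of $\lambda$ after $h$ to expected gain at most $\underline V_{T-t'}(x;N_t)+1$. Combine these using Proposition 1. By (5),
$$\underline W(\lambda)\le\big[\gamma_0(t'-1)+2\|f\|+1\big]+\big[\underline V_{T-t'}(x;N_t)+1\big]+T\exp(-ct').$$
Take the supremum over $\lambda$ and use monotonicity in the horizon to obtain (7).

*Step 2: Staying on track leaves little stored confounding.* Let $\mathscr B_t$ be the set of histories of length $t$ at which $\lambda^\circ$ enters step 3. Include in $\mathscr B_T$ the paths that reach the horizon in step 2. Every path generated by $\lambda^\circ$ has exactly one prefix in $\bigcup_{t=k}^T\mathscr B_t$. The regime is deterministic along that prefix, so $\lambda^\circ(h)=1$. We claim that
$$\sum_{h\in\mathscr B_t}P(h)U(h)\le\eta^{k+1}T^K\exp(\varepsilon t)=N_t/T^2.$$
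The warm-up contributes a factor of at most $\eta^k$, which settles the case $t=k$. For $t>k$, the next $j=t-k-1$ steps are on track. By (4) and (6), the sum of $PU$ over such $j$-step paths is at most $T^K\exp(\varepsilon j)$. The final step contributes a factor of at most $\eta$.

*Step 3: The gain collected before the switch.* Let $h\in\mathscr B_t$ with $t>k$, and again put $j=t-k-1$. By Lemma 3(ii) and (4), the gain along $h$ is at least
$$\gamma j+\kappa L_j-2\|f\|\ \ge\ (\gamma-\kappa\varepsilon)j-O(\log T)\ \ge\ \gamma_0t-O(\log T),$$
since $\varepsilon\le\log u_{\min}$. For $t=k$ the last bound is trivial.

*Step 4: Combining the bounds.* Fix any model $m$ in the cloud. Call $h\in\mathscr B_t$ *light* if
$${\Pr}^{m,\lambda^\circ}(h)<P(h)U(h)/N_t.$$
By Step 2, light histories have total probability at most $1/T$.

If $h$ is not light, Lemma 1 gives $\Pr^{m,\lambda^\circ}(s|h)\le N_t\,\mu_h(s)$. So the patient's future is generated by an $N_t$-tilt of the continuation model. Step 3 of the algorithm then earns at least $\underline V_{T-t}(x;N_t)-1$ in expectation. Adding the gain already collected and using (7),
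$$\mathbb E^{m,\lambda^\circ}[\Gamma_T\mid h]\ge\underline V_T-O(\log T).$$
Gains are nonnegative and $\underline V_T\le T$, so light histories cost at most $1$ more. All bounds are uniform in $m$. Hence $\underline W(\lambda^\circ)\ge\underline V_T-O(\log T)$. ∎

### Proof of Proposition 3

Here $pu=3/4$, so (C2) holds. In each period draw a fresh latent bit, which becomes the next observation under $\mathsf R$. Under $\mathsf C$ the next observation is an independent fair coin. In the data, let each action have probability $1/2$. Let the bit have mean $1/2$ given $\mathsf R$, and mean either $2/3$ or $1/3$ given $\mathsf C$.

Both models reproduce the data and satisfy (1) with $\eta=2$. Under intervention, $\mathsf R$ has mean gain $7/12$ in the first and $5/12$ in the second. Thus $\overline V_T\ge7T/12$. Always using $\mathsf C$ shows that $\underline V_T\ge T/2$.

For a regime of the stated form, let $J\triangleq\sum_{t\ge2}\max_x\lambda_t(\mathsf R|x)$. Then $\overline W(\lambda)\le T/2+(J+1)/2$. In the second model each value of $O_t$, $t\ge2$, has probability at least $5/12$. Hence $\underline W(\lambda)\le T/2-5J/144$.

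If $J\le T/12$, the best-case shortfall is at least $T/24-1/2$. Otherwise the worst-case shortfall is at least $5T/1728$. Both bounds exceed $T/400$ for $T\ge13$. ∎

### Proof of Theorem 2

Part (i) follows from Theorem 1, because (C2) holds. For (ii), choose constants depending only on $\eta$, in this order:

- $z\in(2,\eta)$;
- $w_0\in(0,\frac18]$ and $\rho_0\in(0,\frac12]$ such that $\dfrac{z-\rho}{(1-\rho)(1-2w_0)}\le\eta$ for all $\rho\le\rho_0$;
- $\theta\in(0,1)$ and $v>0$ with $(2/z)^{1-\theta}4^\theta=\exp(-v)$;
- $\tau\in(0,\frac14]$ so small that $\delta\triangleq\sqrt{v\tau/2}$ satisfies $\delta\le\frac12$ and $2\tau\le w_0\delta/32$;
- $\zeta\triangleq\theta\tau/16$, and $\rho_1\in(0,\rho_0]$ with $\sqrt{\rho_1\eta}\le w_0\delta/64$.

Fix $\rho\le\rho_1$ and let $n\triangleq\lfloor\tau T\rfloor$.

*Step 1: The two benchmarks.* We claim that
$$\overline V_T\ge T-O(\log T),\qquad\underline V_T\ge\big(\tfrac12-\sqrt{\rho\eta}\big)T.\tag{8}$$
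Our choices give $u(x,\mathsf R)\ge z>2$. So the point mass on $(1,\mathsf R,1)$ has $I<0$, and $\gamma=1$. Proposition 2 gives the first bound.

For the second, always use $\mathsf C$. Since $u(x,\mathsf C)\le\exp(\rho\eta)$, Lemma 1 bounds the relative entropy of the observations with respect to fair coins by $\rho\eta T$. By the chain rule and the inequalities of Pinsker and Jensen, the expected fraction of ones is within $\sqrt{\rho\eta/2}$ of $1/2$. This proves (8).

If $\overline W(\lambda)\le(1-\zeta)T$, the best-case shortfall is at least $\zeta T-O(\log T)$. So suppose that $\lambda$ earns more than $(1-\zeta)T$ under some model $m^+$. We construct an adverse model for $\lambda$.

*Step 2: A stretch with few uses of $\mathsf C$.* Each use of $\mathsf C$ earns at most $3/4$. Hence, under $m^+$, the expected number of uses is at most $4\zeta T$.

Call $i\in\{0,\dots,n-1\}$ *bad* for a path if, for some $j\le n$, more than $\theta j$ of periods $i+1,\dots,i+j$ use $\mathsf C$. Take the smallest bad $i$ with such a $j$, discard the indices $i,\dots,i+j-1$, and repeat. The selected intervals of periods are disjoint. So the number of bad indices is at most the number of uses of $\mathsf C$ divided by $\theta$.

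For large $T$, some fixed $i$ is therefore bad with probability at most $4\zeta T/(\theta n)\le1/2$. For this $i$, call the first step $j$ that witnesses badness a *violation*.

*Step 3: The adverse model.* Let $q^+(y|h,a)$ be the conditional law of the next observation under $(m^+,\lambda)$, chosen arbitrarily on null histories. Run $m^+$ for $i$ periods. Then concatenate a model from Lemma 2, with a fresh bit $Z$ and initial posterior $w_0$, defined in two phases. Here $h$ denotes the whole observed history, and *freezing* $w$ means keeping it constant from then on.

In the *storage phase*, which lasts $n$ periods, set
$$w(h,\mathsf R)=\frac{w(h)}z,\qquad w(h,\mathsf C)=\frac{z-\rho}{z(1-\rho)}\,w(h),\qquad w(hay)=2\,q^+(y|h,a)\,w(h,a).$$
Freeze $w$ after a violation. A step with $\mathsf R$ multiplies $w$ by at most $2/z$, and a step with $\mathsf C$ by at most $4$. So $w\le w_0\exp(-vj)$ after $j$ steps without a violation. In particular, $w\le4w_0$ throughout this phase, and $w(h,\mathsf C)\le2w_0$ before freezing. The choice of $w_0$ and $\rho_0$ gives the odds condition of Lemma 2.

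If there is no violation, the *release phase* follows. Set
$$w(h,a)=w(h),\qquad w(ha0)=(1+\delta)\,w(h),\qquad w(ha1)=(1-\delta)\,w(h),$$
and freeze $w$ once it exceeds $1/4$. The averaging identities hold in both phases, so the model lies in the cloud.

*Step 4: Its expected gain.* The first $i+n$ periods earn at most $2\tau T$. There remain $T'\triangleq T-i-n\ge T/2$ periods, for which we distinguish three cases.

(a) *A violation occurred.* All later transitions are fair, so the expected gain is $T'/2$.

(b) *No violation and $Z=0$.* In the release phase, the transition probabilities of Lemma 2 telescope. They give a density of at most $1/(1-\exp(-vn))$ with respect to fair transitions. The expected gain is at most $T'/2+o(1)$.

(c) *No violation and $Z=1$.* Given $Z=1$, the path has the same law as under $m^+$ until a violation or the end of the storage phase. So this case has probability at least $w_0/2$.

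In the release phase, until freezing, the observations are independent and equal $0$ with probability $(1+\delta)/2$. Either action then has expected gain at most $1/2-\delta/4$. The increments of $\log w$ are bounded and have mean at most $\delta^2$. The phase starts with $\log w\le\log w_0-vn$, and its total drift is at most $\delta^2T=v\tau T/2$. By Kolmogorov's maximal inequality, freezing has probability $o(1)$. The expected gain is at most $(1/2-\delta/4)T'+o(T)$.

Combining the cases, uniformly in $\lambda$,
$$\underline W(\lambda)\le\frac T2+2\tau T-\frac{w_0\delta}{16}T+o(T)\le\frac T2-\frac{w_0\delta}{32}T+o(T).$$
By (8), the worst-case shortfall is at least $w_0\delta T/64-o(T)$. In view of (2), part (ii) holds with $c_1=\min\{\zeta,\,w_0\delta/64\}$. ∎

## Appendix B: Supplementary Results and Proofs

The following estimate uses a standard dyadic argument. We include the proof for completeness.

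**Lemma 4 (Corridor).** Let $(X_j)_{j\ge0}$ be an irreducible finite Markov chain, let $\xi$ have stationary mean zero, and put $M_j\triangleq\sum_{i=1}^j\xi(X_i)$. For each $\varepsilon>0$ there are positive constants $B,C_0,K$ such that, for all $T\ge2$, $1\le n\le T$ and every $X_0$,
$$\Pr\big(-\varepsilon j-K\log T\le M_j\le B\text{ for all }j\le n,\ \ M_n\ge-B\big)\ge T^{-C_0}.$$

*Proof.* By the Poisson equation, $M$ differs by a bounded amount from a martingale with bounded increments. If its asymptotic variance is zero, $M$ is bounded and the claim is immediate. Otherwise, rescale so that the variance is $1$. From any initial state, the diffusively rescaled partial sums then converge weakly to standard Brownian motion.

Brownian motion stays in any uniform neighborhood of a given line through the origin with positive probability. Using a finite net of slopes, we obtain $n_0$ and $\pi_0>0$ with the following property. For any block of $j\ge n_0$ steps, any starting state, and any $|y|\le3\sqrt j$, the block's partial sums stay within $\sqrt j/4$ of the line from $0$ to $y$ with probability at least $\pi_0$.

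Suppose $n\ge n_0$. Let $i\ge0$ be the largest integer with $n-2n_0(2^i-1)\ge2^in_0$. Divide the $n$ steps into blocks of lengths $n_0,2n_0,\dots,2^{i-1}n_0$, then a middle block, then the same lengths in reverse. The middle length lies in $[2^in_0,\,2^{i+2}n_0)$. So adjacent lengths differ by a factor of at most $8$, and the first and last are below $4n_0$.

In each block, of length $j$ say, require $M$ to stay within $\sqrt j/4$ of the line from its current value to $-\sqrt j$. The block then ends in $[-\frac54\sqrt j,-\frac34\sqrt j]$. Every block after the first therefore starts in $[-\frac{15}4\sqrt j,-\frac14\sqrt j]$, where $j$ is its own length. Its required displacement is at most $3\sqrt j$, and $M\le0$ throughout it.

Consequently, with probability at least $\pi_0^{2i+1}$,
$$\max_{j\le n}M_j\le B\quad\text{and}\quad M_n\ge-B,\qquad\text{where }B=3\sqrt{n_0}.$$
After enlarging $B$, these inequalities hold surely when $n<n_0$. Since $i\le\log_2T$, their probability is at least $2T^{-C_0}$ for a suitable $C_0$.

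Finally, Azuma's inequality gives constants $c',B'>0$ such that, for large $K$,
$$\Pr(M_j<-\varepsilon j-K\log T)\le\exp\!\Big(-\frac{c'(\varepsilon j+K\log T-B')^2}{j}\Big)\le\exp\big(-4c'\varepsilon(K\log T-B')\big).$$
Choose $K$ so large that the sum over $j\le T$ is at most $T^{-C_0}$. Subtracting this from $2T^{-C_0}$ proves the lemma. ∎
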